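\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\prv}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\bary}{bar}

\title{Minty's theorem for abstract resolvents in CAT(0) spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the jointly firmly nonexpansive families of mappings of a proper CAT(0) space are exactly the resolvents of the maximal harmonically monotone operators. Harmonic monotonicity is a new condition which reduces to monotonicity in Hilbert spaces and is preserved by sums. For bounded operators, it yields resolvents in every complete CAT(0) space. We deduce a criterion for the surjectivity of maximally monotone vector fields, a sum theorem, and a strongly convergent Halpern-type splitting algorithm.
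\end{abstract}

\section{Introduction}

To run the proximal point algorithm one needs resolvents. In Hilbert spaces they are supplied by Minty's theorem \cite{Min62}: a monotone operator $A$ is maximal if and only if $\mathrm{Id}+\lambda A$ is onto for all $\lambda>0$. Monotonicity can be checked on finitely many points at a time and is preserved by addition. By Minty's theorem and Zorn's lemma, it is also equivalent to the existence of an extension whose resolvents are defined everywhere.

Ba\v{c}\'ak \cite{Bac13} carried the algorithm over to CAT(0) spaces. Leu\c stean, Nicolae and Sipo\c s \cite{LNS18} then isolated the properties of resolvents that its convergence requires, arriving at {\bf jointly firmly nonexpansive} and {\bf jointly $(P_2)$} families of mappings. Sipo\c s tied the former to the resolvent identity \cite{SipRev}. For the latter, he proved the strong convergence of the Halpern-type and Tikhonov-type algorithms, with rates of metastability \cite{SipStr}. These results take the family as given. They do not say which problems have resolvents, or what problem an abstract family solves.

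Two notions of monotone operator have been proposed for this purpose. One uses a dual space \cite{AhmAmi10,KhaRan17}, and the other, due to Chaipunya, Kohsaka and Kumam \cite{CKK21}, uses vector fields with values in tangent cones. In both theories the existence of resolvents is an additional hypothesis. It follows from maximality for everywhere defined vector fields on finite-dimensional Hadamard manifolds \cite{LLM09}. Chaipunya \cite{Cha26} has recently shown that it does not follow in general. He also proved that it does follow for everywhere defined fields on proper spaces which have Hilbertian tangent cones and satisfy a convex half-space condition \cite[Theorem 4.10]{Cha26}. Hilbertian tangent cones are likewise assumed in Pischke's work on integrals of monotone vector fields \cite{Pis26}.

{\it Our aim is to find the notion of monotonicity for which Minty's theorem holds in CAT(0) spaces, and whose resolvents are exactly the jointly firmly nonexpansive families.}

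Ordinary monotonicity says that the motion prescribed by an operator does not increase the distance between two points. We ask that it increase the energy of no finite network of springs which is attached to points of the domain and left in equilibrium. We call this {\bf harmonic monotonicity}. In a Hilbert space the free vertices of a network can be eliminated, so nothing new is being asked. In a CAT(0) space they cannot. We obtain the following results.
\begin{itemize}
\item In a proper space, maximal harmonically monotone operators correspond bijectively to jointly firmly nonexpansive families. In an arbitrary complete CAT(0) space, every bounded harmonically monotone operator extends to the operator of such a family (Theorems~\ref{easy} and~\ref{main}).
\item The condition is forced: an operator is harmonically monotone exactly when each of its finite subsets has such an extension (Corollary~\ref{bij}).
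\item Jointly $(P_2)$ families indexed by $(0,\infty)$, jointly firmly nonexpansive families and the resolvents of the two earlier theories are the same objects. In a proper space, a maximally monotone vector field has resolvents exactly when it is harmonically monotone (Theorem~\ref{fields}). As a consequence, the half-space condition in Chaipunya's theorem can be dropped, and so can properness when the field is bounded on bounded sets (Corollary~\ref{hh}).
\item In every complete CAT(0) space, two families can be added if one of them is bounded, and a Halpern-type splitting algorithm converges strongly to a zero of the sum (Theorems~\ref{sum} and~\ref{alg}).
\end{itemize}
We do not know whether the extension theorem holds when both properness and boundedness are dropped.

Several ideas are borrowed. The use of weighted graphs as obstructions to an extension is modelled on Ball's criterion for extending Lipschitz maps \cite{Bal92}. Solving finitely many inequalities by a fixed point argument on a simplex is the method of Debrunner and Flor \cite{DebFlo64}; here the vertices of the simplex are networks. Lemma~\ref{equil} is a discrete form of the subharmonicity of the distance between harmonic maps \cite{KorSch93}, and Lemma~\ref{bs} is a form of the Banach--Saks property, cf.\ \cite{Jos97}. The Cauchy estimate behind the sum theorem follows the pattern of Br\'ezis, Crandall and Pazy \cite{BCP70}. Splitting by products of resolvents goes back to Passty \cite{Pas79} and, for convex functions on CAT(0) spaces, to Ba\v{c}\'ak \cite{Bac14}.

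Section~\ref{sec:prelim} collects the background. Harmonic monotonicity and the surjectivity theorems are in Section~\ref{sec:main}, and sums and the splitting algorithm are in Section~\ref{sec:split}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,d)$ is a complete CAT(0) space. We write $(1-t)x+ty$ for the point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $x$, so that
\begin{equation}\label{cn}
d^2(z,(1-t)x+ty)\leq(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y).
\end{equation}
A closed subset of $X$ is {\it proper} if its closed bounded subsets are compact. The quasi-linearization function of Berg and Nikolaev \cite{BerNik08} is
$$\prv{xy}{uv}:=\tfrac12\left(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\right).$$
It is symmetric and changes sign when a pair is reversed. It satisfies $\prv{xy}{uv}+\prv{xy}{vw}=\prv{xy}{uw}$ and the Cauchy--Schwarz inequality $|\prv{xy}{uv}|\leq d(x,y)d(u,v)$.

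We take the following facts from \cite{Stu03}. The {\it barycenter} $b=\bary(\nu)$ of a finitely supported probability measure $\nu=\sum_i p_i\delta_{u_i}$ is the minimizer of $\sum_ip_id^2(\cdot,u_i)$. It is characterized by the variance inequality $\sum_ip_id^2(y,u_i)\geq\sum_ip_id^2(b,u_i)+d^2(y,b)$, that is, by
\begin{equation}\label{var}
\sum_ip_i\prv{by}{bu_i}\leq0\qquad\text{for all }y\in X.
\end{equation}
It lies in the closed convex hull of the $u_i$ and satisfies Jensen's inequality for continuous convex functions. Moreover, with $W_1$ the Wasserstein distance,
\begin{equation}\label{w1}
d(\bary(\nu),\bary(\nu'))\leq W_1(\nu,\nu').
\end{equation}
A continuous function $r$ which satisfies \eqref{cn} in place of $d^2(z,\cdot)$ has a unique minimizer $\bar z$, and $r(y)\geq r(\bar z)+d^2(y,\bar z)$ for all $y$.

By a {\it covector} at $z\in X$ we mean a Lipschitz function $\vp:X\to\R$ with $\vp(z)=0$. It is {\it star-concave} if $\vp((1-s)z+sw)\geq s\vp(w)$ for all $w\in X$ and $s\in[0,1]$. In a Hilbert space, a vector $v$ gives the covector $\langle v,\cdot-z\rangle$. The role of the vector $(x-z)/\lambda$ will be played by
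$$\chi^{x,\lambda}_z(w):=\frac1\lambda\prv{zx}{zw}=\frac1{2\lambda}\left(d^2(z,x)+d^2(z,w)-d^2(x,w)\right).$$
This covector is star-concave by \eqref{cn}, and it is $d(x,z)/\lambda$-Lipschitz by the Cauchy--Schwarz inequality. We also have
\begin{equation}\label{chi}
\chi_z^{x,\lambda}(u)+\chi_u^{x,\lambda}(z)=\frac{d^2(z,u)}\lambda,\qquad
\chi^{x,\lambda}_z(u)\geq\frac{d(z,u)\,(d(z,u)-d(x,u))}\lambda.
\end{equation}

A {\it family} will always be a family $J=(J_\lambda)_{\lambda>0}$ of self-mappings of $X$. It is {\it jointly firmly nonexpansive} if
$$d(J_\lambda x,J_\mu y)\leq d((1-\alpha)x+\alpha J_\lambda x,(1-\beta)y+\beta J_\mu y)$$
whenever $\alpha,\beta\in[0,1]$ and $(1-\alpha)\lambda=(1-\beta)\mu$. In our notation, it is {\it jointly $(P_2)$} if for all $x$, $y$, $\lambda$, $\mu$,
\begin{equation}\label{p2}
\chi^{x,\lambda}_{J_\lambda x}(J_\mu y)+\chi^{y,\mu}_{J_\mu y}(J_\lambda x)\leq0.
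\end{equation}
The first property implies the second \cite{LNS18}. The members of a jointly $(P_2)$ family are nonexpansive, have the same fixed point set $F$, and satisfy
\begin{equation}\label{par}
d(J_\lambda x,J_\mu x)\leq\frac{|\lambda-\mu|}\lambda d(x,J_\lambda x);
\end{equation}
see \cite[Proposition 3.10 and Corollary 3.11]{LNS18}. If $F\neq\emptyset$, then $J_\lambda x$ converges to the nearest point projection $P_Fx$ as $\lambda\to\infty$ \cite[Theorem 5.3]{SipRev}. A family of nonexpansive mappings is jointly firmly nonexpansive if and only if it satisfies the resolvent identity \cite[Theorem 3.3]{SipRev}:
\begin{equation}\label{ri}
J_{s\lambda}((1-s)J_\lambda x+sx)=J_\lambda x\qquad(0<s\leq1).
\end{equation}

For tangent cones we follow \cite{CKK21}. Let $g_z$ be the scalar product of the tangent cone $T_zX$, and let $\log_zw\in T_zX$ be the initial velocity of the geodesic $s\mapsto(1-s)z+sw$. The first variation formula reads
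\begin{equation}\label{fv}
g_z(\log_zx,\log_zw)=\lim_{s\to0^+}\frac1s\prv{zx_s}{zw}\geq\prv{zx}{zw},\qquad x_s:=(1-s)z+sx.
\end{equation}
For $v\in T_zX$, the function $g_z(v,\log_z\cdot)$ is a $\|v\|$-Lipschitz star-concave covector at $z$. A {\it vector field} is a set $V$ of pairs $(z,v)$ with $v\in T_zX$. It is {\it monotone} if $g_z(v,\log_zz')+g_{z'}(v',\log_{z'}z)\leq0$ for all $(z,v)$, $(z',v')\in V$. It is {\it surjective} if for all $x$ and $\lambda>0$ there is a $z$ with $(z,\lambda^{-1}\log_zx)\in V$. For monotone $V$ this $z$ is unique, and it defines the resolvent of order $\lambda$ at $x$.

Finally, we recall two standard lemmas.

\begin{lemma}[Knaster--Kuratowski--Mazurkiewicz \cite{KKM29}]\label{kkm}
Let $K_1,\ldots,K_m$ be closed subsets of the simplex of probability vectors in $\R^m$. If every $q$ in the simplex belongs to some $K_l$ with $q_l>0$, then $\bigcap_lK_l\neq\emptyset$.
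\end{lemma}

\begin{lemma}[{\cite[Lemma 2.8]{AoyToy17}}]\label{seq}
Let $(e_n)\subseteq[0,\infty)$ and $(\alpha_n)\subseteq[0,1]$, with $\sum_n\alpha_n=\infty$. If $e_{n+1}\leq(1-\alpha_n)e_n+\alpha_n\beta_n$ for all $n$ and $\limsup_n\beta_n\leq0$, then $e_n\to0$.
\end{lemma}

\section{Surjectivity theorems}\label{sec:main}

A {\it network} consists of a finite set of vertices, symmetric weights $c_{jk}\geq0$ between distinct vertices, and finitely many {\it anchors}. The anchor $i$ has a position $z_i\in X$ and a weight $a_i>0$, and is attached to a vertex $v(i)$. An {\it equilibrium} assigns to each vertex $j$ a point $w_j\in X$ in such a way that, for all $j$ and all $y\in X$,
\begin{equation}\label{eq}
\sum_kc_{jk}\prv{w_jy}{w_jw_k}+\sum_{i:\,v(i)=j}a_i\prv{w_jy}{w_jz_i}\leq0.
\end{equation}
By \eqref{var}, this says that each vertex sits at the barycenter of its neighbours, anchors included, if it has any.

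\begin{definition}
An {\em operator} is a set $A$ of pairs $(z,\vp)$, where $\vp$ is a covector at $z$. Its domain $\dom A$ is the set of points $z$ which occur. We call $A$ {\em harmonically monotone} if, for any finitely many $(z_i,\vp_i)\in A$, any network with anchors at the $z_i$ and any equilibrium $w$ of it,
\begin{equation}\label{hm}
\sum_ia_i\vp_i(w_{v(i)})\leq0.
\end{equation}
\end{definition}

The condition involves finitely many pairs at a time, so Zorn's lemma applies to it. It is also linear in the covectors. Hence, if $A$ and $B$ are harmonically monotone, so is
$$A+B:=\{(z,\vp+\psi)\mid(z,\vp)\in A,\ (z,\psi)\in B\}.$$

\subsection{Preparatory lemmas}

We first show that the two kinds of families coincide.

\begin{lemma}\label{same}
Every jointly $(P_2)$ family is jointly firmly nonexpansive.
\end{lemma}

\begin{proof}
It suffices to prove \eqref{ri}. Put $z:=J_\lambda x$, $y:=(1-s)z+sx$, $w:=J_{s\lambda}y$, $D:=d(x,z)$ and $\delta:=d(z,w)$. Write $d(y,w)=sD+e$ and $d(x,w)=D+e'$. By the triangle inequality, $e'\leq e$ and $|e'|\leq\delta$. Multiplying \eqref{p2} by $2s\lambda$, we get
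$$0\geq s\left(D^2+\delta^2-(D+e')^2\right)+(sD+e)^2+\delta^2-s^2D^2=s(\delta^2-e'^2)+2sD(e-e')+e^2+\delta^2\geq\delta^2.$$
Thus $w=z$.
\end{proof}

\begin{lemma}\label{pair}
Let $A$ be harmonically monotone and $(z,\vp)$, $(u,\psi)\in A$, with $\vp$ star-concave. Then $\psi(z)+\vp(u)\leq0$.
\end{lemma}

\begin{proof}
Attach $z$ and $u$ to a single vertex, with weights $1-s$ and $s$. The equilibrium is $w=(1-s)z+su$. Hence $0\geq(1-s)\vp(w)+s\psi(w)\geq s\left((1-s)\vp(u)+\psi(w)\right)$. Divide by $s$ and let $s\to0$.
\end{proof}

\begin{lemma}\label{equil}
\begin{enumerate}[(i)]
\item If every vertex of a network carries an anchor, then the network has exactly one equilibrium. It lies in every closed convex set containing the anchors.
\item Consider two networks with the same vertices and weights $c_{jk}$, and with anchor sets $I\sqcup I_1$ and $I\sqcup I_2$. If $w$ and $w'$ are equilibria of the first and the second, respectively, then
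$$\sum_{i\in I}a_id(w_{v(i)},w'_{v(i)})\leq\sum_{i\in I_1}a_id(z_i,w_{v(i)})+\sum_{i\in I_2}a_id(z_i,w'_{v(i)}).$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{w1}, moving every vertex to the barycenter of its neighbours is a contraction for the maximum metric. It preserves the configurations lying in a given closed convex set which contains the anchors.

(ii) Put $\delta_j:=d(w_j,w'_j)$, and let $f_j$ be the contribution to the right-hand side of the anchors attached to $j$. For any $p$, $p'\in X$,
$$\prv{w_jw'_j}{w_jp}+\prv{w'_jw_j}{w'_jp'}=\delta_j^2-\prv{w_jw'_j}{pp'}\geq\delta_j(\delta_j-d(p,p')).$$
Add \eqref{eq} for $w$, with $y=w'_j$, to \eqref{eq} for $w'$, with $y=w_j$. Apply the above to the edges and to the anchors in $I$, and the Cauchy--Schwarz inequality to the remaining anchors. If $\delta_j>0$, dividing by it gives
$$\sum_kc_{jk}(\delta_j-\delta_k)+\sum_{i\in I,\,v(i)=j}a_i\delta_j\leq f_j.$$
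This inequality is trivial if $\delta_j=0$. On summing over $j$, the first terms cancel by symmetry.
\end{proof}

For the next four lemmas, fix a nonempty harmonically monotone operator $A$, a pair $(z_0,\vp_0)\in A$ and a closed convex set $C\supseteq\dom A$. To {\it $\eps$-perturb} a network means to attach $(z_0,\vp_0)$ to each of its vertices with weight $\eps$. By Lemma~\ref{equil}(i), the perturbed network has an equilibrium, which stays bounded as $\eps\to0$.

\begin{lemma}\label{fric}
If all the covectors of $A$ are $M$-Lipschitz, then $A\cup\{(y,-Md(y,\cdot))\mid y\in C\}$ is harmonically monotone.
\end{lemma}

\begin{proof}
Let $w$ be an equilibrium of a network with anchors $I$ from $A$ and anchors $I_1$ of the new kind. Delete $I_1$ and $\eps$-perturb, obtaining an equilibrium $w^\eps$. By \eqref{hm} for $w^\eps$ and Lemma~\ref{equil}(ii),
$$\sum_{i\in I}a_i\vp_i(w_{v(i)})\leq\sum_{i\in I}a_i\vp_i(w^\eps_{v(i)})+M\sum_{i\in I}a_id(w_{v(i)},w^\eps_{v(i)})\leq M\sum_{i\in I_1}a_id(z_i,w_{v(i)})+O(\eps).$$
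Let $\eps\to0$.
\end{proof}

We now describe the pairs that can be added to $A$. A {\it test} $N$ is a network with anchors from $A$, at least one at each vertex, together with a probability vector $(b_j)$ on its vertices. Given $z\in X$, attach to each vertex $j$ with $b_j>0$ a further anchor at $z$, of weight $b_j$, and let $w^N(z)$ be the resulting equilibrium. For a covector $\vp$ at $z$, put
$$G_N(z,\vp):=\sum_ia_i\vp_i\big(w^N_{v(i)}(z)\big)+\sum_jb_j\vp\big(w^N_j(z)\big).$$

\begin{lemma}\label{test}
\begin{enumerate}[(i)]
\item For each test $N$ there is a $\kappa<1$ such that all the maps $w^N_j$ are $\kappa$-Lipschitz. These maps send $C$ into $C$.
\item If $G_N(z,\vp)\leq0$ for all tests $N$, then $A\cup\{(z,\vp)\}$ is harmonically monotone.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $m_j>0$ be the total weight of the anchors from $A$ at $j$, and put $c_j:=\sum_kc_{jk}$. Suppose that $\delta:=\max_kd(w^N_k(z),w^N_k(z'))$ is attained at $j$. By \eqref{w1}, $(c_j+m_j+b_j)\delta\leq c_j\delta+b_jd(z,z')$. So we may take $\kappa:=\max_jb_j/(m_j+b_j)$. The second claim follows from Lemma~\ref{equil}(i).

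(ii) Let $w$ be an equilibrium of a network with anchors from $A\cup\{(z,\vp)\}$. We may assume that $(z,\vp)$ occurs and, after rescaling all weights, that its total weight is $1$. The $\eps$-perturbed network comes from a test, so it satisfies \eqref{hm}. By Lemma~\ref{equil}(ii), its equilibrium tends to $w$ at every vertex which carries one of the original anchors. Letting $\eps\to0$ gives \eqref{hm} for $w$.
\end{proof}

The next lemma is the reason for allowing arbitrary networks: several tests can be glued into a single network, with the unknown point as a free vertex.

\begin{lemma}\label{fin}
Let $x\in X$, $\lambda>0$, and let $N_1,\ldots,N_m$ be tests. There is a $z\in C$ such that
$$G_{N_l}(z,\chi^{x,\lambda}_z)\leq0\quad\text{for all }l,\qquad d(z,z_0)\leq d(x,z_0)+\lambda\Lip(\vp_0).$$
\end{lemma}

\begin{proof}
Write $w^l$ and $(b^l_j)$ for the data of $N_l$. For a probability vector $q\in\R^m$, consider the map
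$$z\mapsto\bary\Big(\sum_{l,j}q_lb^l_j\,\delta_{w^l_j(z)}\Big).$$
By \eqref{w1} and Lemma~\ref{test}(i), it is a contraction of $C$ with a constant independent of $q$, and for fixed $z$ it is continuous in $q$. Hence its fixed point $z(q)$ depends continuously on $q$.

Form the disjoint union of the networks $N_l$ with $q_l>0$, multiplying the weights of $N_l$ by $q_l$. Add a new vertex, joined to the vertex $j$ of $N_l$ with weight $q_lb^l_j$. Placing the new vertex at $z(q)$ and the others at the points $w^l_j(z(q))$, we obtain an equilibrium. All the anchors come from $A$, so \eqref{hm} holds for it. Also, \eqref{eq} at the new vertex, with $y=x$, says that
$$\sum_{l,j}q_lb^l_j\,\chi^{x,\lambda}_{z(q)}\big(w^l_j(z(q))\big)\leq0.$$
The sum of these two inequalities is
$$\sum_lq_l\,G_{N_l}\big(z(q),\chi^{x,\lambda}_{z(q)}\big)\leq0.$$
Each $G_{N_l}(z,\chi_z^{x,\lambda})$ is continuous in $z$, so Lemma~\ref{kkm} gives a $q$ for which all of them are nonpositive at $z=z(q)$.

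To get the bound, add to the list the test with one vertex and the single anchor $(z_0,\vp_0)$, of weight $1$. Its inequality is $\vp_0(h)+\chi^{x,\lambda}_z(h)\leq0$, where $h$ is the midpoint of $z$ and $z_0$. By star-concavity, $\chi^{x,\lambda}_z(z_0)\leq\Lip(\vp_0)d(z,z_0)$, and \eqref{chi} concludes the proof.
\end{proof}

The last two lemmas replace compactness when the space is not proper. Call a covector $\vp$ at $z$ {\it regular} if it is star-concave and $\int\vp\,d\nu\geq0$ for every finitely supported probability measure $\nu$ with barycenter $z$.

\begin{lemma}\label{reg}
Suppose that $A$ is maximal among the harmonically monotone operators with domain contained in $C$. Then there is a regular covector $\vp$ at $z_0$ with $(z_0,\vp)\in A$ and $\Lip(\vp)\leq\Lip(\vp_0)$.
\end{lemma}

\begin{proof}
Put $L:=\Lip(\vp_0)$. For each finite set of tests and each $\mu>0$, apply Lemma~\ref{fin} with $x=z_0$ and $\lambda=\mu$, and call the resulting point $y$. Then $d(y,z_0)\leq\mu L$, so $\chi^{z_0,\mu}_y$ is $L$-Lipschitz. Take an ultrafilter along which $\mu\to0$ and each test is eventually included. Then $y\to z_0$, and $\chi^{z_0,\mu}_y$ converges pointwise to an $L$-Lipschitz star-concave covector $\vp$ at $z_0$. By Lemma~\ref{test}(i), $G_N(z_0,\vp)\leq0$ for every test $N$. By Lemma~\ref{test}(ii) and maximality, $(z_0,\vp)\in A$. Finally, if $z_0=\bary(\sum_ip_i\delta_{u_i})$, then \eqref{var} gives
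$$\mu\sum_ip_i\chi^{z_0,\mu}_y(u_i)=d^2(y,z_0)-\sum_ip_i\prv{z_0y}{z_0u_i}\geq0,$$
and hence $\sum_ip_i\vp(u_i)\geq0$.
\end{proof}

\begin{lemma}\label{bs}
Let $(y_S)$ be a bounded collection of points, $\mathcal U$ an ultrafilter on its index set, and $\bar z$ the minimizer of $\lim_{\mathcal U}d^2(\cdot,y_S)$. For every $U\in\mathcal U$ there are $S_1,S_2,\ldots\in U$ such that the barycenters $b_n:=\bary\big(\frac1n\sum_{k\leq n}\delta_{y_{S_k}}\big)$ converge to $\bar z$.
\end{lemma}

\begin{proof}
Let $R$ be the diameter of the collection. Start with any $S_1\in U$. Given $S_1,\ldots,S_n$, put $f_n:=\sum_{k\leq n}d^2(\cdot,y_{S_k})$. Since $\bar z$ is the minimizer, we can choose $S_{n+1}\in U$ such that $y:=y_{S_{n+1}}$ satisfies $d^2(\bar z,y)\leq d^2(b_n,y)+1/n$. With $t:=d(b_n,b_{n+1})$, the variance inequality gives
$$f_{n+1}(b_{n+1})\geq f_n(b_n)+nt^2+d^2(b_n,y)-2Rt\geq f_n(b_n)+d^2(\bar z,y)-\frac{1+R^2}n.$$
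Thus $D_n:=f_n(\bar z)-f_n(b_n)$ satisfies $D_{n+1}\leq D_n+(1+R^2)/n$. By the variance inequality again, $nd^2(\bar z,b_n)\leq D_n=O(\log n)$.
\end{proof}

\subsection{Main results}

To a jointly $(P_2)$ family $J$ we associate the operator
$$A_J:=\left\{(u,\psi)\ \middle|\ \psi\text{ is a covector at }u\text{ and }\psi(J_\lambda x)+\chi^{x,\lambda}_{J_\lambda x}(u)\leq0\text{ for all }x\in X,\ \lambda>0\right\}.$$
The first theorem says that $J$ consists of the resolvents of $A_J$, and that $A_J$ is maximal.

\begin{theorem}\label{easy}
Let $J$ be a jointly $(P_2)$ family. Then:
\begin{enumerate}[(i)]
\item $(z,\chi^{x,\lambda}_z)\in A_J$ if and only if $z=J_\lambda x$;
\item if $(u,\psi)\in A_J$, then $d(u,J_\lambda u)\leq\lambda\Lip(\psi)$ for all $\lambda>0$;
\item $A_J$ is a maximal harmonically monotone operator.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), one direction is \eqref{p2} and the other follows from the identity in \eqref{chi}. For (ii), take $x=u$ in the definition of $A_J$.

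For (iii), let $w$ be an equilibrium of a network with anchors $(z_i,\vp_i)\in A_J$. Given $\mu>0$, put
$$y_j:=J_\mu w_j,\qquad\delta_j:=d(w_j,y_j),\qquad\psi_j:=\chi^{w_j,\mu}_{y_j}.$$
We have $\psi_j(y_k)+\psi_k(y_j)\leq0$ and $\vp_i(y_{v(i)})+\psi_{v(i)}(z_i)\leq0$. Adding these with their weights, we get
\begin{equation}\label{e1}
\sum_ia_i\vp_i(y_{v(i)})\leq-\sum_{j,k}c_{jk}\psi_j(y_k)-\sum_ia_i\psi_{v(i)}(z_i).
\end{equation}
By the additivity of the quasi-linearization function and the Cauchy--Schwarz inequality,
$$\mu\psi_j(y_k)\geq\delta_j^2-\delta_j\delta_k-\prv{w_jy_j}{w_jw_k},\qquad\mu\psi_j(z_i)=\delta_j^2-\prv{w_jy_j}{w_jz_i}.$$
Now use \eqref{eq} with $y=y_j$, and note that $\sum_{j,k}c_{jk}(\delta_j^2-\delta_j\delta_k)\geq0$. The right-hand side of \eqref{e1} is therefore at most $-\mu^{-1}\sum_ia_i\delta_{v(i)}^2$. Hence
$$\sum_ia_i\vp_i(w_{v(i)})\leq\sum_ia_i\Big(\Lip(\vp_i)\delta_{v(i)}-\frac{\delta_{v(i)}^2}\mu\Big)\leq\frac\mu4\sum_ia_i\Lip(\vp_i)^2.$$
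Letting $\mu\to0$ proves \eqref{hm}. By (i) and Lemma~\ref{pair}, any harmonically monotone extension of $A_J$ is contained in $A_J$.
\end{proof}

The converse is the main theorem of the paper.

\begin{theorem}\label{main}
Let $A$ be a nonempty harmonically monotone operator, and let $C$ be the closed convex hull of $\dom A$. Assume that one of the following holds:
\begin{enumerate}[(a)]
\item $C$ is proper;
\item the covectors of $A$ have a common Lipschitz constant;
\item for every bounded $B\subseteq C$ there is an $M$ such that each $z\in B$ has an $M$-Lipschitz covector $\vp$ with $(z,\vp)\in A$.
\end{enumerate}
Then there is a jointly firmly nonexpansive family $J$ on $X$, with values in $C$, such that $A\subseteq A_J$.
\end{theorem}

\begin{proof}
By Lemma~\ref{fric}, case (b) reduces to case (c). By Zorn's lemma, we may then assume that $A$ is maximal among the harmonically monotone operators with domain contained in $C$. By Lemma~\ref{same}, it is enough to find a jointly $(P_2)$ family. Fix $(z_0,\vp_0)\in A$.

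{\bf Case (a).} Let $x\in X$ and $\lambda>0$. As $N$ ranges over all tests, the sets
$$\left\{z\in C\ \middle|\ d(z,z_0)\leq d(x,z_0)+\lambda\Lip(\vp_0),\ G_N(z,\chi^{x,\lambda}_z)\leq0\right\}$$
are compact, and by Lemma~\ref{fin} they have the finite intersection property. Let $J_\lambda x$ be a point common to all of them. By Lemma~\ref{test}(ii) and maximality, $(J_\lambda x,\chi^{x,\lambda}_{J_\lambda x})\in A$. Lemma~\ref{pair} now gives both \eqref{p2} and $A\subseteq A_J$.

{\bf Case (c).} A one-point set is proper, so we may assume that $C$ is infinite. By Lemma~\ref{reg}, each $z\in C$ has a regular covector $\vp_z$ with $(z,\vp_z)\in A$, and these can be chosen so that $\Lip(\vp_z)$ is bounded on bounded sets.

\medskip\noindent{\bf Claim.} For all $x\in X$ and $\lambda>0$ there is a $\bar z\in C$ such that $\psi(\bar z)+\chi^{x,\lambda}_{\bar z}(u)\leq0$ for all $(u,\psi)\in A$.

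\smallskip\noindent{\bf Proof of claim:} Write $\chi_z$ for $\chi^{x,\lambda}_z$, and for $u\in C$ put
$$Y_u:=\{z\in C\mid\vp_z(u)\geq\chi_z(u)\}.$$
Let $S=\{u_1,\ldots,u_m\}\subseteq C$ contain $z_0$. If $z=\bary(\sum_lq_l\delta_{u_l})$, then $\sum_lq_l\vp_z(u_l)\geq0$ by regularity, and $\sum_lq_l\chi_z(u_l)\leq0$ by \eqref{var}. So $z\in Y_{u_l}$ for some $l$ with $q_l>0$. As $z$ depends continuously on $q$, Lemma~\ref{kkm} yields a point $z_S\in\bigcap_{u\in S}\overline{Y_u}$.

If $(u,\psi)\in A$ and $z\in Y_u$, then $\psi(z)+\chi_z(u)\leq\psi(z)+\vp_z(u)\leq0$ by Lemma~\ref{pair}. By continuity,
\begin{equation}\label{dual}
\psi(z_S)+\chi_{z_S}(u)\leq0\qquad\text{whenever }u\in S\text{ and }(u,\psi)\in A.
\end{equation}
Applying this to $(z_0,\vp_0)$ and using \eqref{chi}, we see that the points $z_S$ form a bounded set.

Let $\mathcal U$ be an ultrafilter on the sets $S$ along which each point of $C$ is eventually included. Let $\bar z$ minimize $r:=\lim_{\mathcal U}d^2(\cdot,z_S)$ over $X$. Since $r(P_C\bar z)\leq r(\bar z)$, we have $\bar z\in C$. We shall show that $r(\bar z)=0$. From $r(x)\geq r(\bar z)+d^2(x,\bar z)$ we get
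$$\lim_{\mathcal U}\chi_{z_S}(\bar z)=\frac{r(x)+r(\bar z)-d^2(x,\bar z)}{2\lambda}\geq\frac{r(\bar z)}\lambda.$$
For $S\ni\bar z$, choose $y_S\in Y_{\bar z}$ with $d(y_S,z_S)\leq1/|S|$. These points define the same function $r$, and the covectors $\vp_{y_S}$ have a common Lipschitz constant $M$. Suppose that $r(\bar z)>0$. Since $\vp_{y_S}(\bar z)\geq\chi_{y_S}(\bar z)$, the set
$$U:=\left\{S\ni\bar z\ \middle|\ \vp_{y_S}(\bar z)\geq\frac{r(\bar z)}{2\lambda}\right\}$$
belongs to $\mathcal U$. Take $S_k\in U$ and $b_n\to\bar z$ as in Lemma~\ref{bs}. By \eqref{hm} for a network with one vertex,
$$0\geq\frac1n\sum_{k\leq n}\vp_{y_{S_k}}(b_n)\geq\frac{r(\bar z)}{2\lambda}-Md(b_n,\bar z),$$
which is false for large $n$. Hence $z_S\to\bar z$ along $\mathcal U$, and the claim follows from \eqref{dual}.\hfill$\blacksquare$\medskip

Define $J_\lambda x$ to be the point given by the claim. It remains to prove \eqref{p2}. Let $z:=J_\lambda x$ and $z':=J_\mu y$, and let $h\in C$ be their midpoint. Apply the claim to the pair $(h,\vp_h)$, once for $z$ and once for $z'$. By star-concavity and the regularity of $\vp_h$,
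$$\tfrac12\left(\chi^{x,\lambda}_z(z')+\chi^{y,\mu}_{z'}(z)\right)\leq\chi^{x,\lambda}_z(h)+\chi^{y,\mu}_{z'}(h)\leq-\vp_h(z)-\vp_h(z')\leq0.\qedhere$$
\end{proof}

Theorems~\ref{easy} and~\ref{main} immediately give the following.

\begin{corollary}\label{bij}
\begin{enumerate}[(i)]
\item If $X$ is proper, then $J\mapsto A_J$ is a bijection from the jointly firmly nonexpansive families onto the maximal harmonically monotone operators.
\item For arbitrary $X$, an operator is harmonically monotone if and only if each of its finite subsets is contained in $A_J$ for some jointly firmly nonexpansive family $J$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{easy}(i), the fixed points of $J$ are the zeros of $A_J$, that is, the points $z$ with $(z,0)\in A_J$. In proper spaces, the algorithms of \cite{LNS18,SipStr} therefore apply to every maximal harmonically monotone operator which has a zero.

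We turn to vector fields. For a vector field $V$ and a jointly $(P_2)$ family $J$, put
$$V^\flat:=\{(z,g_z(v,\log_z\cdot))\mid(z,v)\in V\},\qquad V_J:=\{(J_\lambda x,\lambda^{-1}\log_{J_\lambda x}x)\mid x\in X,\ \lambda>0\}.$$

\begin{theorem}\label{fields}
\begin{enumerate}[(i)]
\item A family is jointly $(P_2)$ if and only if it is the family of resolvents of a monotone surjective vector field.
\item If $V$ is contained in a monotone surjective vector field, then $V^\flat$ is harmonically monotone.
\item Conversely, if $V^\flat$ is harmonically monotone and satisfies (a), (b) or (c), then $V$ is contained in a monotone surjective vector field.
\end{enumerate}
In particular, a maximally monotone vector field $V$ on a proper space is surjective if and only if $V^\flat$ is harmonically monotone.
\end{theorem}

\begin{proof}
Let $V$ be monotone and surjective, with resolvents $J$. By the inequality in \eqref{fv}, $J$ is jointly $(P_2)$ and $V^\flat\subseteq A_J$. Together with Theorem~\ref{easy}, this proves (ii) and one direction of (i).

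Now let $J$ be jointly $(P_2)$, $z=J_\lambda x$ and $u=J_\mu y$. By Lemma~\ref{same}, $z=J_{s\lambda}x_s$, where $x_s=(1-s)z+sx$. Hence \eqref{p2} gives
$$\frac1{s\lambda}\prv{zx_s}{zu}+\chi^{y,\mu}_u(z)\leq0.$$
Letting $s\to0$ and using \eqref{fv}, we obtain $V_J^\flat\subseteq A_J$. By Theorem~\ref{easy} and Lemma~\ref{pair}, $V\cup V_J$ is then monotone whenever $V^\flat\subseteq A_J$. It is also surjective, with resolvents $J$. Taking $V=\emptyset$ completes (i), and taking $J$ from Theorem~\ref{main} proves (iii).
\end{proof}

In a Hilbert space, part (ii), Minty's theorem and Lemma~\ref{pair} show that $V$ is monotone exactly when $V^\flat$ is harmonically monotone. Note also that \eqref{p2} is precisely the monotonicity, in the dual space sense of \cite{AhmAmi10,KhaRan17}, of the set of pairs $(z,[\lambda^{-1}\overrightarrow{zx}])$ with $z=J_\lambda x$. So, by (i), the two earlier theories have the same resolvents.

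\begin{corollary}\label{hh}
Suppose that every tangent cone of $X$ embeds isometrically into a Hilbert space. Let $V$ be a maximally monotone vector field whose domain $C$ is closed and convex. If $C$ is proper, or if $V$ has a selection on $C$ which is bounded on bounded sets, then $V$ is surjective.
\end{corollary}

\begin{proof}
By Theorem~\ref{fields}(iii) and maximality, it suffices to show that $V^\flat$ is harmonically monotone. Let $w$ be an equilibrium of a network with anchors from $V^\flat$. We may discard the connected components which carry no anchor. By Jensen's inequality, $d(w_j,C)$ is at most the weighted mean of the distances to $C$ of its neighbours. The maximum principle then shows that all the $w_j$ lie in $C$. Choose $(w_j,\xi_j)\in V$.

The completion of $T_{w_j}X$ is a CAT(0) space \cite[Theorem II.3.19]{BriHae99}. We may thus identify it with a closed convex cone in a Hilbert space, $g_{w_j}$ being the inner product. This cone contains
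$$\sigma_j:=\sum_kc_{jk}\log_{w_j}w_k+\sum_{i:\,v(i)=j}a_i\log_{w_j}z_i.$$
By \eqref{eq} and \eqref{fv}, $\langle\log_{w_j}y,\sigma_j\rangle\leq0$ for all $y$. The nonnegative multiples of the vectors $\log_{w_j}y$ are dense in the cone, so $\sigma_j=0$. Adding the monotonicity inequalities along all edges and anchors, we get
$$\sum_ia_i\vp_i(w_{v(i)})\leq-\sum_j\langle\xi_j,\sigma_j\rangle=0.\qedhere$$
\end{proof}

\subsection{A concrete example}

We show how harmonic monotonicity detects a failure of surjectivity. Let $2\pi/3<\beta<\pi$, and let $X$ be the flat cone of total angle $3\beta$, with apex $o$. Take three points $z_1,z_2,z_3$ at distance $1$ from $o$ and at mutual angles $\beta$. At $z_i$ take the vector with outward radial component $r_i$ and angular component $s_i$. With indices modulo $3$, the resulting field $V$ is monotone when
$$(s_i-s_{i+1})\cos(\beta/2)\leq(r_i+r_{i+1})\sin(\beta/2)\qquad(i=1,2,3).$$
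Let $(r_1,r_2,r_3)=(-2,1,1)$. Since the $r_i$ sum to $0$, the $s_i$ can be chosen so that all three are equalities.

Consider a direction at $o$, at angle $\theta\in[0,\beta/2]$ from the nearest $z_i$. The sum of the cosines of its angles with the three points is
$$\cos\theta+\cos(\beta-\theta)+\cos\min(\pi,\beta+\theta).$$
If $\beta+\theta\leq\pi$, this equals $(1+2\cos\beta)\cos\theta<0$. Otherwise it is at most $2\cos(\beta/2)-1<0$. By \eqref{var} and compactness, $o$ is the barycenter of the $z_i$ with weights proportional to $(1+\eps,1,1)$, for all small $\eps>0$. For this one-vertex network, the left-hand side of \eqref{hm} is $-(1+\eps)r_1-r_2-r_3=2\eps>0$. By Theorem~\ref{fields}(ii), no monotone extension of $V$ is surjective.

\section{Splitting results}\label{sec:split}

In this section $X$ need not be proper. Call a jointly $(P_2)$ family $K$ {\it bounded} if for every bounded $B\subseteq X$ there is an $M$ such that
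\begin{equation}\label{bd}
d(y,K_ty)\leq Mt\qquad\text{for all }y\in B\text{ and }t>0.
\end{equation}
Examples are the resolvents of a nonexpansive mapping, and the proximal mappings of a convex function which is Lipschitz on bounded sets. We fix a bounded family $K$ and an arbitrary jointly $(P_2)$ family $J$.

\subsection{A preparatory lemma}

\begin{lemma}\label{split}
Let $x\in X$ and $\lambda>0$. For $0<t\leq\lambda/2$, let $z_t$ be the unique point such that
$$z_t=\frac t\lambda x+\Big(1-\frac t\lambda\Big)J_tK_tz_t.$$
Then there is a $z\in X$ with $d(z_t,z)=O(\sqrt t)$, and $\chi^{x,\lambda}_z=\psi+\psi'$ for some $(z,\psi)\in A_J$ and $(z,\psi')\in A_K$. If \eqref{bd} holds on a neighbourhood of $z$, then $\psi'$ is $M$-Lipschitz.
\end{lemma}

\begin{proof}
Put $p:=J_1x$. By Theorem~\ref{easy}(i),(ii) and \eqref{bd}, there is an $L$ such that $d(J_tK_tp,p)\leq d(K_tp,p)+d(J_tp,p)\leq Lt$ for all $t$. The convexity of $d(\cdot,p)$ then gives $d(z_t,p)\leq d(x,p)+\lambda L$, so the $z_t$ are bounded.

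Put $c_t:=K_tz_t$ and $b_t:=J_tc_t$. We have $d(z_t,c_t)=O(t)$ by \eqref{bd}, and $d(z_t,b_t)=\frac t{\lambda-t}d(x,z_t)=O(t)$. Hence the covectors
$$\psi_t:=\chi^{c_t,t}_{b_t},\qquad\psi'_t:=\chi^{z_t,t}_{c_t}$$
have uniformly bounded Lipschitz constants. For every $w$, their definition and \eqref{cn} give
$$2t\left(\psi_t(w)+\psi'_t(w)\right)\geq d^2(b_t,w)-d^2(z_t,w)\geq2t\chi^{x,\lambda}_{b_t}(w)-\frac{t^2}{\lambda^2}d^2(x,b_t).$$
So, uniformly on $X$,
\begin{equation}\label{dom}
\chi^{x,\lambda}_{b_t}\leq\psi_t+\psi'_t+O(t).
\end{equation}
By \eqref{p2}, $\psi_t(b_s)+\psi_s(b_t)\leq0$ and $\psi'_t(c_s)+\psi'_s(c_t)\leq0$. In the second inequality we may replace $c_s$, $c_t$ by $b_s$, $b_t$ at a cost of $O(s+t)$. From \eqref{chi} and \eqref{dom} we then get
$$\frac{d^2(b_t,b_s)}\lambda=\chi^{x,\lambda}_{b_t}(b_s)+\chi^{x,\lambda}_{b_s}(b_t)\leq O(s+t).$$
Therefore $b_t$, $c_t$ and $z_t$ converge to a common point $z$, at the stated rate.

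Let $\bar\psi$ and $\psi'$ be the pointwise limits of $\psi_t$ and $\psi'_t$ along an ultrafilter with $t\to0$. The inequalities defining $A_J$ and $A_K$ pass to the limit, so $(z,\bar\psi)\in A_J$ and $(z,\psi')\in A_K$. The bound on $\Lip(\psi')$ follows from $\Lip(\psi'_t)\leq d(z_t,c_t)/t$. By \eqref{dom}, the covector $\psi:=\chi^{x,\lambda}_z-\psi'$ is at most $\bar\psi$, so $(z,\psi)\in A_J$ as well.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{sum}
There is exactly one jointly firmly nonexpansive family $R$ such that $A_J+A_K\subseteq A_R$. The point $R_\lambda x$ is the limit in Lemma~\ref{split}, and the fixed points of $R$ are the zeros of $A_J+A_K$.
\end{theorem}

\begin{proof}
Define $R_\lambda x$ as that limit. The operator $A_J+A_K$ is harmonically monotone and contains all the pairs $(R_\lambda x,\chi^{x,\lambda}_{R_\lambda x})$. By Lemma~\ref{pair}, $R$ is jointly $(P_2)$ and $A_J+A_K\subseteq A_R$. By Lemma~\ref{same}, $R$ is jointly firmly nonexpansive. Uniqueness and the last claim follow from Theorem~\ref{easy}(i), since $\chi_z^{z,\lambda}=0$.
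\end{proof}

If $J$ and $K$ are the proximal mappings of proper convex lower semicontinuous functions $f$ and $g$, then $\psi_t\leq f-f(b_t)$ and $\psi'_t\leq g-g(c_t)$ in the proof of Lemma~\ref{split}. Passing to the limit in \eqref{dom} shows that $R$ consists of the proximal mappings of $f+g$.

The Halpern-type algorithm of \cite{SipStr} can be applied to $R$, but this requires evaluating $R$. The following variant uses only $J$ and $K$, which need not have a common fixed point.

\begin{theorem}\label{alg}
Assume that the set $F$ of zeros of $A_J+A_K$ is nonempty. Let $(\alpha_n)\subseteq(0,1]$ and $(\gamma_n)\subseteq(0,\infty)$. Put $\lambda_n:=\gamma_n/\alpha_n$, and suppose that
$$\sum_{n=0}^\infty\alpha_n=\infty,\qquad\lambda_n\to\infty,\qquad\frac{\gamma_n^2}{\alpha_n}\to0,\qquad\frac{|\lambda_{n+1}-\lambda_n|}{\gamma_n}\to0.$$
Then, for all $u$, $x_0\in X$, the sequence defined by
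$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\gamma_n}K_{\gamma_n}x_n$$
converges strongly to $P_Fu$.
\end{theorem}

\begin{proof}
Put $p:=P_Fu$, $D:=d(u,p)$ and $z_n:=R_{\lambda_n}u$, so that $z_n\to p$. Since $(p,0)\in A_R$, we have $d^2(u,z_n)+d^2(z_n,p)\leq D^2$. Let $M$ be as in \eqref{bd} for the ball of center $p$ and radius $D+1$.

Fix $n$, and drop the index from $\alpha_n$, $\gamma_n$, $\lambda_n$ and $z_n$. Put $c:=K_\gamma x_n$ and $b:=J_\gamma c$, and write $\chi^{u,\lambda}_z=\psi+\psi'$ as in Lemma~\ref{split}. The definitions of $A_K$ and $A_J$ give
$$d^2(c,z)+2\gamma\psi'(c)\leq d^2(x_n,z),\qquad d^2(b,z)+d^2(b,c)+2\gamma\psi(b)\leq d^2(c,z).$$
Add these, using $\psi'(c)\geq\psi'(b)-Md(b,c)$ and $2\gamma Md(b,c)-d^2(b,c)\leq\gamma^2M^2$. We get
$$d^2(b,z)+2\gamma\chi^{u,\lambda}_z(b)\leq d^2(x_n,z)+\gamma^2M^2.$$
Since $\gamma/\lambda=\alpha$, we have $2\gamma\chi^{u,\lambda}_z(b)\geq\alpha(d^2(u,z)-d^2(u,b))$. By \eqref{cn}, therefore,
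\begin{align*}
d^2(x_{n+1},z)&\leq(1-\alpha)\left(d^2(b,z)-\alpha d^2(u,b)\right)+\alpha d^2(u,z)\\
&\leq(1-\alpha)d^2(x_n,z)+\alpha^2D^2+\gamma^2M^2.
\end{align*}

Put $e_n:=d^2(x_n,z_n)$ and $\eta_n:=d(z_n,z_{n+1})$. From $(s+t)^2\leq(1+\alpha_n/2)s^2+(1+2/\alpha_n)t^2$ we obtain
$$e_{n+1}\leq\Big(1-\frac{\alpha_n}2\Big)e_n+\frac32\left(\alpha_n^2D^2+\gamma_n^2M^2\right)+\frac{3\eta_n^2}{\alpha_n}.$$
By \eqref{par}, $\eta_n\leq D|\lambda_{n+1}-\lambda_n|/\lambda_n=o(\alpha_n)$. Also, $\alpha_n\to0$, because $\alpha_n\lambda_n^2=\gamma_n^2/\alpha_n\to0$. The last two terms are thus $o(\alpha_n)$, and Lemma~\ref{seq} gives $e_n\to0$. Hence $x_n\to p$.
\end{proof}

The hypotheses hold, for instance, for $\alpha_n=(n+1)^{-3/4}$ and $\gamma_n=(n+1)^{-1/2}$.

\end{document}
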